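# The Approximability of the Regularized Structured Total Least Squares Problem for Image Deblurring with a Prescribed Blur Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the point spread function (PSF) of a blur is known only approximately, the regularized structured total least squares (RSTLS) problem searches for the image together with a correction of the PSF. Beck, Ben-Tal and Kanzow solved this nonconvex problem globally under periodic and reflexive boundary conditions, provided that the correction may spread over the whole image. We confine the correction to a given square window and show that the boundary conditions then decide how closely the global minimum can be approached.

Let $N$ be the number of pixels. Under *periodic* conditions, a randomized quasi-polynomial method comes within a factor $O(\log N)$ of the minimum. No such method achieves $(\log N)^{1-\varepsilon}$ unless NP has randomized quasi-polynomial algorithms. If the method may widen the window by a fraction $1/\log N$, the factor drops to $1+O(1/\log N)$. Under *reflexive* conditions with symmetric PSFs, a randomized method achieves $O(N)$ in $O(N\log N)$ operations, and $N^{1-\varepsilon}$ is NP-hard on rectangular images. Under *zero* conditions, even $2^{N^c}$ is NP-hard for every fixed $c$. The last two hardness results persist if the window may be widened by half.

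The algorithms assume that the model and regularization matrices are diagonalized by the relevant transform and have no common null vector. The hardness results are worst-case statements with growing windows. They hold for the identity regularizer and a nonnegative nominal PSF of unit sum.

## 1 Introduction

Consider a linear system $\mathbf A\mathbf x\approx\mathbf b$ in which both $\mathbf A$ and $\mathbf b$ are inexact and the error in $\mathbf A$ lies in a known subspace $\mathcal L$. The regularized structured total least squares problem is

$$\text{(RSTLS):}\quad \min_{\mathbf E\in\mathcal L,\ \mathbf x}\ \|\mathbf E\|^2+\|(\mathbf A+\mathbf E)\mathbf x-\mathbf b\|^2+\rho\|\mathbf L\mathbf x\|^2 .$$

In image deblurring, $\mathbf A$ is the convolution with a nominal point spread function (PSF) and $\mathbf E$ is the convolution with a correction of it. The problem is nonconvex. Local methods were developed in [14, 18, 13], and convergence to critical points was proved for a broad class of models in [6]. See [8] for recent work on the related semi-blind problem. Global guarantees for neighboring models require low noise [7] or a random signal subspace [1, 17].

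The closest earlier work is that of Beck, Ben-Tal and Kanzow [5]. They solved (RSTLS) globally when $\mathcal L$ consists of *all* matrices diagonalized by a fixed unitary matrix and contains $\mathbf A$ and $\mathbf L$. This covers periodic boundary conditions, and reflexive ones with symmetric PSFs. Two natural cases are left out. First, a PSF usually occupies a small known window, whereas the correction in [5] is as large as the image. Restricting it to the window couples the frequencies. Second, zero boundary conditions admit no diagonalization.

In this paper we determine how well the global minimum can be approximated when the window is prescribed. For an image of $N$ pixels the factors are as follows.

| Boundary conditions | Achievable | Hard | If the window may be widened |
|---|---|---|---|
| Periodic | $O(\log N)$ | $(\log N)^{1-\varepsilon}$ | $1+O(1/\log N)$, widening by a fraction $1/\log N$ |
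| Reflexive, symmetric PSF | $O(N)$ | $N^{1-\varepsilon}$ | still hard when widened by half |
| Zero | – | $2^{N^c}$ | still hard when widened by half |

The algorithms are randomized and use the assumptions of Section 2.2. The first row refers to quasi-polynomial time, and its lower bound assumes that NP has no randomized quasi-polynomial algorithms. The other lower bounds are NP-hardness results. The bound $N^{1-\varepsilon}$ uses elongated images, and for square images we obtain $N^{1/2-\varepsilon}$.

We are not aware of earlier approximation guarantees or hardness results for these problems. The hard instances have a very small $\rho$, and we make no claim that the quasi-polynomial methods are practical.

Section 2 formulates the problem. Section 3 decomposes it approximately into single-variable problems, which gives a fast method. Section 4 treats real data under periodic conditions and contains the approximation scheme. Section 5 proves the periodic and reflexive lower bounds, and Section 6 deals with zero boundary conditions.

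### 1.1 Notation

Norms are Euclidean for vectors and arrays, and Frobenius for matrices. We write $\mathbf i=\sqrt{-1}$. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Quasi-polynomial means $2^{(\log N)^{O(1)}}$. Operation counts refer to exact arithmetic with elementary functions and Gaussian samples. The reductions run on a Turing machine and produce rational data.

## 2 RSTLS with a Prescribed Support

### 2.1 Problem Formulation

The image has size $n_1\times n_2$, and $N=n_1n_2$. Let $\mathcal P_k$ be the space of arrays $\mathbf e=(e_\nu)$ supported in $\{-k,\dots,k\}^2$. Every window is assumed to fit in the image. Arrays are real unless stated otherwise, and under reflexive conditions they are also even in each index. Put

$$\hat e(\theta)=\sum_\nu e_\nu\exp(\mathbf i\,\nu\cdot\theta),$$

and let $\mathbf S(\mathbf e)$ be the matrix of convolution with $\mathbf e$ under the chosen boundary conditions. For $\rho>0$ and $k\ge1$ our problem is

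$$F_k^*=\inf_{\mathbf e\in\mathcal P_k}F(\mathbf e),\qquad F(\mathbf e)=\|\mathbf S(\mathbf e)\|^2+\min_{\mathbf x}\left\{\|(\mathbf A+\mathbf S(\mathbf e))\mathbf x-\mathbf b\|^2+\rho\|\mathbf L\mathbf x\|^2\right\}.\tag{2.1}$$

An instance is *standard* if its data are rational, $\mathbf L=\mathbf I$, and $\mathbf A=\mathbf S(\mathbf a)$ for a nonnegative $\mathbf a\in\mathcal P_k$ of unit sum. The unit sum is only a normalization. Dividing $\mathbf a,\mathbf b,\mathbf e$ by $\tau$ and $\rho$ by $\tau^2$ divides $F$ by $\tau^2$.

### 2.2 The Diagonalizable Cases

Under periodic or reflexive conditions, $\mathbf S(\mathbf e)$ is diagonalized by the unitary Fourier or cosine transform [16]. Its eigenvalues are $\hat e(\theta)$, $\theta\in\Theta$, where respectively

$$\Theta=\{(2\pi j_1/n_1,\,2\pi j_2/n_2)\}\quad\text{or}\quad\Theta=\{(\pi j_1/n_1,\,\pi j_2/n_2)\},\qquad 0\le j_i<n_i .$$

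As in [5], we assume that the same transform diagonalizes $\mathbf A$ and $\mathbf L$. We also assume $\mathrm{Null}(\mathbf A)\cap\mathrm{Null}(\mathbf L)=\{\mathbf 0\}$.

Denote the eigenvalues of $\mathbf A$ and $\mathbf L$ by $\hat a(\theta)$ and $l_\theta$, and the transformed data by $\hat b_\theta$. Set $\gamma_\theta=\rho|l_\theta|^2$ and $\beta_\theta=\gamma_\theta|\hat b_\theta|^2$. Minimizing over $\mathbf x$ gives the familiar expression

$$F(\mathbf e)=\sum_{\theta\in\Theta}\left(|\hat e(\theta)|^2+\frac{\beta_\theta}{\gamma_\theta+|\hat a(\theta)+\hat e(\theta)|^2}\right).\tag{2.2}$$

If a denominator vanishes, the right-hand side with $0/0=0$ is still a lower bound on $F$. We also have

$$\tfrac14N\|\mathbf e\|^2\le\sum_{\theta\in\Theta}|\hat e(\theta)|^2\le\tfrac94N\|\mathbf e\|^2.\tag{2.3}$$

Indeed, in the periodic case the sum equals $N\|\mathbf e\|^2$. In the one-dimensional reflexive case it equals $n\|\mathbf e\|^2+\frac12(\hat e(0)^2-\hat e(\pi)^2)$, and $\hat e^2\le n\|\mathbf e\|^2$. Taking tensor products gives (2.3).

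## 3 Decomposition into Single-Variable Problems

Let $\kappa=2k+1$. Partition the torus $(\mathbb R/2\pi\mathbb Z)^2$ into $\kappa^2$ square *cells* $Q$ of side $2\pi/\kappa$, with centers $\theta^Q\in(2\pi/\kappa)\mathbb Z^2$. To each cell attach the convex function

$$\psi_Q(y)=\frac N{\kappa^2}\,y+\sum_{\theta\in\Theta\cap Q}\frac{\beta_\theta}{d_\theta+y},\qquad y\ge0,\qquad d_\theta=\gamma_\theta+|\hat a(\theta)|^2>0.$$

Replacing $d_\theta+y$ by $\max(d_\theta,y)$ changes $\psi_Q$ by a factor of at most 2. Between consecutive values $d_\theta$, the new function has the form $\alpha y+\alpha'/y+\alpha''$. By sorting, we thus find in $O(N\log N)$ operations numbers $y_Q$ with $\psi_Q(y_Q)\le2\min\psi_Q$. Put $V=\sum_Q\psi_Q(y_Q)$.

**Lemma 3.1**

*(i). Every real or complex $\mathbf e\in\mathcal P_k$ satisfies $\sum_Q\sup_Q|\hat e|^2\le C\kappa^2\|\mathbf e\|^2$ and $V\le CF(\mathbf e)$.*

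*(ii). Given numbers $z_Q\ge0$, one can compute in $O(N\log N)$ operations a real $\mathbf p\in\mathcal P_{\lfloor k/2\rfloor}$, even in each index, such that $\hat p\ge\sqrt{z_Q}$ on each $Q$ and $\|\mathbf p\|^2\le C\kappa^{-2}\sum_Qz_Q$.*

**Proof:** (i). On an interval of length $h$ we have $\sup|g|^2\le\frac2h\int|g|^2+2h\int|g'|^2$. Apply this in both variables, sum over the cells and use Parseval's identity. This gives the first bound, a classical sampling inequality.

With $M_Q=\sup_Q|\hat e|^2$ we have $\gamma_\theta+|\hat a+\hat e|^2\le2(d_\theta+M_Q)$ on $Q$. Hence $V\le2\sum_Q\psi_Q(M_Q)\le CF(\mathbf e)$, by (2.2) and (2.3).

(ii). The Fejér kernel

$$\Phi_d(u)=\left(\frac{\sin((d+1)u/2)}{(d+1)\sin(u/2)}\right)^2$$

has degree $d$ and coefficients at most $1/(d+1)$. It is at least $4/\pi^2$ for $|u|\le\pi/(d+1)$. Take $d=\lfloor k/2\rfloor$ and

$$\hat p(\theta)=7\sum_{\pm,\pm}\sum_Q\sqrt{z_Q}\,\Phi_d(\pm\theta_1-\theta_1^Q)\,\Phi_d(\pm\theta_2-\theta_2^Q).$$

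Then $\hat p\ge\sqrt{z_Q}$ on $Q$. For each choice of signs, the coefficients are entries of the unnormalized $\kappa\times\kappa$ Fourier transform of $(\sqrt{z_Q})$, multiplied by numbers of size $O(\kappa^{-2})$. Parseval's identity gives the norm bound. $\square$

We pass from the numbers $y_Q$ to a PSF by Gaussian rounding. The different behavior of real and complex Gaussians near zero was exploited for quadratic programs in [12].

Regard a complex-valued Gaussian variable as a vector in $\mathbb R^2$. Call it *round* if the larger eigenvalue of its covariance is at most 20 times the smaller. Scalar multiples and independent sums of round variables are round.

**Lemma 3.2** *Let $Z_\theta$, $\theta\in\Theta$, be possibly degenerate Gaussian variables with $\gamma_\theta+\mathbb E|Z_\theta|^2>0$, and let $\Theta'\subseteq\Theta$. With probability at least $9/10$,*

$$\sum_{\theta\in\Theta'}\frac{\beta_\theta}{\gamma_\theta+|Z_\theta|^2}\le C\lambda\sum_{\theta\in\Theta'}\frac{\beta_\theta}{\gamma_\theta+\mathbb E|Z_\theta|^2},$$

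*where $\lambda=N$. If all but at most four of the $Z_\theta$ are round, one may take $\lambda=\log N$.*

**Proof:** Variables that vanish identically can be ignored. Put $Y=Z_\theta/(\mathbb E|Z_\theta|^2)^{1/2}$. The ratio of corresponding terms in the two sums is at most $1+|Y|^{-2}$. We claim that

$$\Pr(|Y|\le\tau)\le C\tau,\qquad\text{and}\qquad\Pr(|Y|\le\tau)\le C\tau^2\ \text{ if $Y$ is round}.\tag{3.1}$$

If the total variance of $Y$ is at least $1/2$, some real projection of $Y$ has bounded density. In the round case $Y$ also has bounded planar density.

Otherwise $|\mathbb EY|^2\ge1/2$. The same density bounds then hold within distance $1/4$ of the origin, using the projection along the mean, because $s^{-1}\exp(-c/s^2)$ and $s^{-2}\exp(-c/s^2)$ are bounded. This proves (3.1).

Take $\tau=c/N$. With probability $0.99$, every $|Y|$ exceeds $\tau$. By (3.1), $\mathbb E\min(|Y|^{-2},\tau^{-2})$ is $O(N)$ in general and $O(\log N)$ in the round case. Now apply Markov's inequality. For four exceptional variables, (3.1) gives $|Y|\ge c$ for all of them with probability $0.99$. $\square$

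**Algorithm CELLS**

Step 1. Compute the numbers $y_Q$.

Step 2. Form the array $\mathbf p$ of Lemma 3.1 with $z_Q=y_Q$.

Step 3. Draw a standard Gaussian scalar $\zeta$. Return $\mathbf e=\zeta\mathbf p$ and the minimizer $\mathbf x$ in (2.1).

**Theorem 3.1** *Under the assumptions of Section 2.2, Algorithm CELLS takes $O(N\log N)$ operations. With probability at least $4/5$:*

*(i). With real $\zeta$, under periodic or reflexive conditions, $F(\mathbf e)\le CNV\le CNF_k^*$.*

*(ii). With complex $\zeta$, for the periodic problem over the complex field, $F(\mathbf e)\le C(\log N)F_k^*$.*

**Proof:** Lemma 3.1 gives $N\|\mathbf p\|^2\le CV$, and $|\zeta|^2\le10$ with probability at least $9/10$. On the cell $Q$ we have $\mathbb E|\hat a+\zeta\hat p|^2\ge|\hat a|^2+y_Q$. Lemma 3.2 therefore bounds the fractions in (2.2) by $C\lambda V$. $\square$

## 4 The Periodic Problem with Real Data

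In [5] a real solution is obtained by choosing conjugate values at opposite frequencies. A support constraint does not permit this choice. The difficulty lies near the four points $\Sigma=\{0,\pi\}^2$, at which the transform of every real array is real.

Put $J=\lceil\log_2N\rceil$. If $V=0$ then $\mathbf e=\mathbf 0$ is optimal, so assume $V>0$. By Section 3, $cV\le F_k^*\le CNV$.

Small windows are handled by real algebraic geometry. For a bounded number of polynomial inequalities of degree $d$ in $r$ variables, one can decide feasibility and find an algebraic description of a solution in $d^{O(r)}$ operations [4]. Clear denominators in (2.2), require them to be nonzero, and bisect on the objective value. This solves (2.1) within a factor $1+1/J$ in $N^{O(k^2)}$ operations. We may therefore assume that $k>J^{10}$ and that $N$ is large.

The algorithms below try quasi-polynomially many choices and return the best result, so it suffices to analyze one good choice. In particular, trying $O(J)$ values supplies $t$ with $2F_k^*\le Nt^2\le4F_k^*$. Fix $\mathbf e^*\in\mathcal P_k$ with $F(\mathbf e^*)\le(1+1/J)F_k^*$. Then $\|\mathbf e^*\|\le t$.

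### 4.1 Three Constructions

Let $D=J^4$ and $\delta=J^6/k$. Write $X^r$ for the $r$-neighborhood of $X$ on the torus, in the maximum norm.

**Lemma 4.1** *The following objects can be constructed in quasi-polynomial time.*

*(i). For a union $X=-X$ of polynomially many rectangles: a real array in $\mathcal P_{\lfloor k/J\rfloor}$ whose transform $\chi_X$ takes values in $[0,1]$, is at least $1-2^{-D}$ on $X$, and is at most $2^{-D}$ outside $X^\delta$.*

*(ii). For a set $X$ covered by four squares of side $J^9/k$: a list of arrays in $\mathcal P_k$ of norm at most $2t$, one of which satisfies $|\hat e-\hat e^*|\le2^{-D}t$ on $X$.*

*(iii). A centered real Gaussian array $\mathbf r\in\mathcal P_{\lfloor k/2\rfloor}$ such that $\hat r(\theta)$ is round on $\Theta\setminus\Sigma$. Its variance $v=\mathbb E|\hat r|^2$ satisfies $2^{-2J^2}\le v\le2$ on $\Theta$, and $v\ge1/4$ outside $U=\Sigma^{2\delta}$.*

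**Proof:** (i). Take $d=\lfloor k/J^5\rfloor$ and normalize $\Phi_d(\theta_1)^D\Phi_d(\theta_2)^D$ to have integral one. For $\delta/2\le|u|\le\pi$ we have $\Phi_d(u)\le(2\pi/J)^2$. Hence the mass outside $[-\delta/2,\delta/2]^2$ is at most $Ck(\pi^4/J^2)^D\le2^{-D}$. Convolve this kernel with the indicator of $X^{\delta/2}$.

(ii). Let $R=J^{10}$. On each square, $\hat e$ differs from its Taylor polynomial of degree $R-1$ at the center by at most

$$\kappa\|\mathbf e\|J^{9R}/R!\le2^{-D-1}\|\mathbf e\|.$$

The arrays whose four Taylor polynomials vanish form a subspace of codimension $O(R^2)$. In its orthogonal complement, take a net of the ball of radius $t$ with mesh $2^{-D-1}t/\kappa$. The point nearest to the projection of $\mathbf e^*$ has the required property.

(iii). Let $\mathbf r_1\in\mathcal P_{\lfloor k/4\rfloor}$ have independent, identically distributed centered Gaussian entries, scaled so that $\mathbb E|\hat r_1|^2=1$. Then $\mathbb E\hat r_1^2$ is a product of normalized Dirichlet kernels at $2\theta_1$ and $2\theta_2$. Outside $\Sigma^\delta$ its modulus is at most $C/(k\delta)\le1/2$, so $\hat r_1$ is round there.

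Near $\Sigma$ we use the product from Newman's rational approximation of $|x|$ [15]. Write

$$P(x)=\prod_{j=0}^J\frac{2^{-j}+x}2=P_0(x^2)+xP_1(x^2),\qquad\sigma^2=\frac{\sin^2\theta_1+\sin^2\theta_2}2 .$$

With fresh independent real standard Gaussians $\zeta_i$, put

$$\hat r_2=\zeta_0P_0(\sigma^2)+\frac{\mathbf i}{\sqrt2}(\zeta_1\sin\theta_1+\zeta_2\sin\theta_2)P_1(\sigma^2).$$

This is the transform of a real array in $\mathcal P_{J+1}$.

On $\Theta\setminus\Sigma$ we have $2^{-J}\le\sigma\le1$. Some $2^{-j}$ is then within a factor 2 of $\sigma$, which gives $|P(-\sigma)|\le P(\sigma)/3$. Thus the real and imaginary parts of $\hat r_2$ are independent, with standard deviations in $[P(\sigma)/3,\,2P(\sigma)/3]$. On $\Sigma$ we have $\hat r_2=\zeta_0P(0)$. Everywhere, $2^{-(J+1)(J+2)/2}\le P(\sigma)\le1$.

Now set $\hat r=(1-\chi_{\Sigma^\delta})\hat r_1+\hat r_2$. On $\Sigma^\delta$ the first term has variance at most $4^{-D}\le P(\sigma)^2$, so the eigenvalue ratio stays at most 13 off $\Sigma$. The variance bounds follow. $\square$

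### 4.2 Solution in the Prescribed Window

**Theorem 4.1** *Consider the periodic problem with real data under the assumptions of Section 2.2. A randomized quasi-polynomial algorithm finds, with probability at least $1/2$, a real $\mathbf e\in\mathcal P_k$ with $F(\mathbf e)\le C(\log N)F_k^*$.*

**Proof:** Let $\mathbf e^0$ be the good member of the list for $X=U$. Form $\mathbf p$ from

$$z_Q=y_Q+t^2+\max_{\Theta\cap Q}|\hat e^0|^2,$$

and set $\hat e=\hat e^0+\hat p\hat r$. Lemma 3.1 gives $\mathbb E\sum_\Theta|\hat e|^2\le CF_k^*$.

For $Z_\theta=\hat a+\hat e$ we have $\mathbb E|Z_\theta|^2=|\hat a+\hat e^0|^2+\hat p^2v$. On $U$ this is at least $\frac12|\hat a+\hat e^*|^2$, since $t^2v\ge|\hat e^*-\hat e^0|^2$ there. Outside $U$ it is at least $(|\hat a|^2+y_Q)/8$. Lemma 3.2 and Markov's inequality complete the proof. $\square$

### 4.3 Solution in a Slightly Wider Window

We now solve the problem separately on blocks of frequencies, glue the solutions, and repair the seams by rounding. The seams are placed by the shifting technique of [3, 11].

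**Theorem 4.2** *In the setting of Theorem 4.1, a randomized quasi-polynomial algorithm finds, with probability at least $1/2$, a real $\mathbf e\in\mathcal P_{k+\lfloor k/J\rfloor}$ with*

$$F(\mathbf e)\le\left(1+\frac C{\log N}\right)F_k^*.$$

**Proof:** Put $\mu=2^{-2J^3}t$ and

$$\varphi_\theta(\mathbf e)=|\hat e(\theta)|^2+\frac{\beta_\theta}{\gamma_\theta+|\hat a(\theta)+\hat e(\theta)|^2+\mu^2}.$$

Call a quantity *negligible* if it is at most $N^{O(1)}2^{-D}t$. When $|\hat e|\le N^{O(1)}t$, a negligible change of $\hat e$ changes the first term by $O(t^2/N^2)$ and the second by a factor $1+O(1/N)$.

*Step 1: the blocks.* Choose $o\in\{0,\delta,\dots,(J^3-1)\delta\}$. Let $\Gamma$ be the union of the lines $|\theta_i|\in o+J^3\delta\mathbb Z$ in $[-\pi,\pi]^2$. A *block* $B$ consists of the points for which $(|\theta_1|,|\theta_2|)$ lies in one half-open square of this grid. It is symmetric and is covered by four squares of side $J^9/k$.

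A *seam cell* is a cell that meets $\Gamma^{4\delta}$. With empty maxima read as zero, define

$$R_B(\mathbf e)=\sum_{\theta\in\Theta\cap B\cap\Gamma^{4\delta}}\varphi_\theta(\mathbf e)+\frac N{\kappa^2}\sum_{Q\text{ seam}}\ \max_{\Theta\cap Q\cap B}|\hat e|^2 .$$

A cell meets at most four blocks and is a seam cell for only $O(1)$ values of $o$. Likewise, $U$ meets $\Gamma^{4\delta}$ for only $O(1)$ values. By averaging and Lemma 3.1(i), some $o$ satisfies $U\cap\Gamma^{4\delta}=\emptyset$ and

$$\sum_BR_B(\mathbf e^*)+\sum_{Q\text{ seam}}\psi_Q(y_Q)\le CF_k^*/J^3.\tag{4.1}$$

For each block, let $\mathbf e_B$ minimize $\sum_{\Theta\cap B}\varphi_\theta+J^2R_B$ over the list for $X=B$. Comparison with the member close to $\mathbf e^*$ yields

$$\sum_B\sum_{\theta\in\Theta\cap B}\varphi_\theta(\mathbf e_B)\le(1+C/J)F_k^*,\qquad\sum_BR_B(\mathbf e_B)\le CF_k^*/J^2.\tag{4.2}$$

*Step 2: gluing.* Put $\hat e^0=\sum_B\chi_{B\setminus\Gamma^{2\delta}}\,\hat e_B$. Up to negligible errors, $|\hat e^0|\le|\hat e_B|$ on $B$ and $\hat e^0=\hat e_B$ on $B\setminus\Gamma^{2\delta}$.

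Form $\mathbf p$ from $z_Q=y_Q+\max_{\Theta\cap Q}|\hat e^0|^2$ on seam cells and $z_Q=0$ elsewhere. By (4.1) and (4.2), $N\|\mathbf p\|^2\le CF_k^*/J^2$. For an integer $j\in[J,J+J^3)$, set

$$\hat e=\hat e^0+\left(\chi_{\Gamma^{2\delta}}\,\hat p+2^{-j}t\right)\hat r .$$

This array has the required support, and $\mathbb E\sum_\Theta|\hat e-\hat e^0|^2\le CF_k^*/J^2$. With probability at least $9/10$, therefore,

$$\sum_\Theta|\hat e|^2\le\sum_\Theta|\hat e^0|^2+CF_k^*/J.\tag{4.3}$$

*Step 3: the fractions.* Write $Z=\hat a+\hat e$, $g=|\hat a+\hat e^0|$ and $s^2=\mathbb E|\hat e-\hat e^0|^2$. Lemma 4.1(iii) gives $s\ge N^3\mu$, so $\mathbb E|Z|^2\ge g^2+\mu^2$. On $\Gamma^{2\delta}$ we also have $\mathbb E|Z|^2\ge c(|\hat a|^2+y_Q)$.

Call $\theta\notin\Gamma^{4\delta}$ *critical* if $N^{-3}<g/s<N^3$. Outside $\Gamma^{4\delta}$ we have $s\asymp2^{-j}t\sqrt v$, so each frequency is critical for $O(J)$ values of $j$. For some $j$, the critical frequencies thus contribute at most $CF_k^*/J^2$ to the first sum in (4.2).

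Apply Lemma 3.2 to the critical frequencies together with those in $\Gamma^{4\delta}$. By (4.1) and (4.2), their fractions in (2.2) total at most $CF_k^*/J$, with probability at least $9/10$.

At every other frequency,

$$|Z|^2\ge(1-C/N)(g^2+\mu^2)$$

except with probability $CN^{-2}$. If $g\ge N^3s$, this follows from Chebyshev's inequality, which gives $|\hat e-\hat e^0|\le Ns$. If $g\le N^{-3}s$, it follows from (3.1), which gives $|Z|\ge s/N^2$. A union bound, (4.3) and (4.2) establish the result. $\square$

## 5 Hardness under Periodic and Reflexive Conditions

We use the PCP theorem [2] in its clause–variable form. There are constants $q$ and $\delta_0>0$ for which the following problem is NP-hard. One is given a bipartite graph, $q$ labels for each vertex, and a set of allowed label pairs for each edge. One must distinguish *yes* instances, in which some labeling satisfies every edge, from *no* instances, in which every labeling violates at least a fraction $\delta_0$ of the edges.

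Pad both sides to a large common size $m$ and index each by $m+1,\dots,2m$. Vertices $l$ on one side take labels $u_l\in\mathcal U=\{1,\dots,q\}$. Vertices $j$ on the other take labels $v_j\in\mathcal V=4q\,\mathcal U$. Put

$$h=m^{-9},\qquad\eta=m^{-B},\qquad k=2m^{2B+20},\qquad K=k+1,$$

where the constant integer $B\ge12$ is fixed in Lemma 5.2.

### 5.1 Encoding a Labeling in a PSF

Use the coordinates $\theta=(\frac\pi2+\frac{\pi s}K,\frac\pi2+\frac{\pi t}K)$ and write $f(s,t)=\hat e(\theta)$. For $\mathbf e\in\mathcal P_k$, the function $f$ is an exponential sum with frequencies in $[-\pi,\pi]^2$. For $\mathbf e\in\mathcal P_{2k}$ they lie in $[-2\pi,2\pi]^2$. Complex arrays are allowed in this subsection.

**Lemma 5.1** *If $\mathbf e\in\mathcal P_{2k}$ and $|f|\le2^m$ on $\mathbb R^2$, then on every unit square $X$,*

$$|\nabla f|\le Cm^2(1+\max_X|f|),\qquad|\partial_s\partial_tf|\le Cm^4(1+\max_X|f|).$$

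**Proof:** By Bernstein's inequality, derivatives of order $r$ are at most $(2\pi)^r2^m$. On a unit interval parallel to an axis, the Taylor polynomial of degree $m$ therefore approximates $f$ and its derivative within 1. Markov's inequality for polynomials gives the first bound. The same argument applied to $\partial_sf$ gives the second. $\square$

Call $f$ *tame* if $|f|\le2^m$ on $\mathbb R^2$ and $|f|\le m^2$ on $[-m^2,m^2]^2$. On this square a tame $f$ has $|\nabla f|\le Cm^4$, and

$$f(j+h,l+h)=f(j+h,l)+f(j,l+h)-f(j,l)+O(h/m^3).\tag{5.1}$$

The points $\theta_j=\frac\pi2+\frac{\pi j}K$, $|j|\le k/2$, are the zeros of $\cos K\theta$ in $[0,\pi]$. Their Lagrange cosine polynomials are

$$\phi_j(s)=\frac1K\sum_{|\nu|\le k}\cos(\nu\theta_j)\exp\left(\mathbf i\nu\left(\tfrac\pi2+\tfrac{\pi s}K\right)\right),\qquad\phi_0(s)=\frac{\sin\pi s}{K\sin(\pi s/K)}.$$

They are bounded by 2 on $\mathbb R$ and have coefficient norm $K^{-1/2}$. The *encoding* of a labeling is

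$$f(s,t)=\phi_0(s)\sum_lu_l\phi_l(t)+\phi_0(t)\sum_jv_j\phi_j(s).\tag{5.2}$$

It comes from a real array in $\mathcal P_k$, even in each index, with $\|\mathbf e\|\le Cm/K$ and $|f|\le Cm$. In particular it is tame. Each vertex owns a line, since $f(s,l)=u_l\phi_0(s)$ and $f(j,t)=v_j\phi_0(t)$.

A *test* is a pair $(P,Y)$ consisting of a point and a set of real numbers. The function $f$ *meets* the test if $f(P)\in Y$, and *fails* it if $\mathrm{dist}(f(P),Y)>\eta$. Each edge $(j,l)$ receives the following groups of tests.

1. Let $r=m,m/2,m/4,\dots$, ending at the first $r\le\eta m^{-5}$. Cut $I_r=[j+h-r,\,j+h+r]$ into $m^6/\eta$ equal pieces. The tests $((s,l),\ \phi_0(s)\,\mathcal U)$ at the midpoints $s$ form one group for each $r$.
2. The corresponding groups are placed on the line $s=j$ around $t=l+h$, with $\mathcal V$ in place of $\mathcal U$.
3. The test $((j,l),\{0\})$ is a group by itself.
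4. So is the test $((j+h,l+h),Y)$, where $Y$ consists of the real numbers within $h/m^2$ of $u\phi_0(j+h)+v\phi_0(l+h)$ for some allowed pair $(u,v)$.

Distribute a total weight of one equally among the groups, and equally among the tests within each group. There are $O(\log m)$ groups per edge and at most $m^{B+9}$ tests. All test points lie in $[0,4m]^2$.

The next lemma is the core of both reductions. It shows that $f$ cannot change its label along a line without failing many tests at some scale.

**Lemma 5.2** *For a sufficiently large constant $B$:*

*(i). In a yes instance, the encoding of a satisfying labeling meets all tests.*

*(ii). In a no instance, every tame $f$ coming from $\mathcal P_k$ fails tests of total weight at least $c/\log m$.*

*(iii). In a no instance, every tame $f$ coming from $\mathcal P_{2k}$ fails at least one test.*

**Proof:** (i). This follows from (5.1) and (5.2).

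(ii). Let $u_l$ be an element of $\mathcal U$ nearest to $f(\mathbf im,l)/\phi_0(\mathbf im)$, and define $v_j$ in the same way. It suffices to show that this labeling satisfies each edge $(j,l)$ for which fewer than half the tests fail in every group. Fix such an edge and consider

$$g(s)=\prod_{u\in\mathcal U}\Big[\exp(\mathbf i\pi s)\big(f(s,l)-u\phi_0(s)\big)\Big].$$

Its frequencies are nonnegative, so it is bounded and analytic in the upper half-plane. Hence $\log|g|$ is at most the Poisson integral of its boundary values [10].

Call $s\in I_m$ *good* if $\mathrm{dist}(f(s,l),\phi_0(s)\mathcal U)\le2\eta$. By the gradient bound, every piece whose test is not failed is good throughout. Thus at least half of each $I_r$ is good, and the smallest $I_r$ is entirely good.

Follow the path from $j+h$ up to $j+h+\mathbf im$, and then horizontally to $\mathbf im$. From each nonreal point of this path, the good set has Poisson measure at least $c$. At heights between $r/2$ and $r$, this holds because the Poisson kernel is at least $c/r$ on $I_r$. Below the smallest $r$, the smallest interval alone has measure at least $1/2$.

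On the real axis $\log|g|\le Cm$, and the set $|s|>m^2$ has Poisson measure $O(1/m)$. On $[-m^2,m^2]$ we have $\log|g|\le C\log m$. On the good set this improves to $\log\eta+C\log m$. Consequently $|g|\le m^{C-cB}$ along the path, with $c,C$ independent of $B$.

Along the same path,

$$|\exp(\mathbf i\pi s)\phi_0(s)|=\frac{|1-\exp(2\pi\mathbf is)|}{2K|\sin(\pi s/K)|}\ge\frac{ch}m .$$

For large $B$ it follows that $\prod_u|f(s,l)/\phi_0(s)-u|\le m^{-2q}$. The ratio $f(s,l)/\phi_0(s)$ therefore stays within $m^{-2}$ of $\mathcal U$. By continuity it stays near a single element, which must be $u_l$.

Since $|\phi_0(j+h)|=(1+o(1))h/j$, we obtain $f(j+h,l)=u_l\phi_0(j+h)+O(h/m^3)$. The line $s=j$ is treated in the same way. The third test and (5.1) now give

$$f(j+h,l+h)=u_l\phi_0(j+h)+v_j\phi_0(l+h)+O(h/m^3).$$

Because $m<j,l\le2m$ and $\mathcal V=4q\,\mathcal U$, the values belonging to different label pairs are at least $h/(3m)$ apart. The fourth test is not failed, so $(u_l,v_j)$ is allowed.

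(iii). Suppose that no test fails. Repeat the argument with $\exp(2\pi\mathbf is)$ in the definition of $g$. Use the path that rises to height 1 and then runs to $3m/2+\mathbf i$, and read the labels at that point. All of $I_m$ is now good, so its Poisson measure is at least $c$ along the path. Also $|\exp(2\pi\mathbf is)\phi_0(s)|\ge ch/m$ there. Every edge is thus satisfied, a contradiction. $\square$

### 5.2 From Weights to Deblurring Data

We shall choose a real $\mathbf a\in\mathcal P_k$, a number $\rho$ and weights $\omega_\theta\ge0$, and analyze

$$G(\mathbf e)=\frac{K^2}{m^2}\|\mathbf e\|^2+\sum_{\theta\in\Theta}\frac{\omega_\theta}{\rho+|\hat a(\theta)+\hat e(\theta)|^2}.$$

The first term is $O(1)$ for an encoding. For every $\mathbf e\in\mathcal P_{2k}$, the Cauchy–Schwarz inequality gives

$$\sup|f|\le4m\sqrt{G(\mathbf e)}.\tag{5.3}$$

**Lemma 5.3** *Suppose that $|a_\nu|\le K^k$, $2^{-k}\le\rho\le1$ and $\omega_\theta\le2^k$. Suppose that $\omega$ is supported where $|\cos\theta_1|,|\cos\theta_2|\le K^{-3/4}$, with $\omega_{-\theta}=\omega_\theta$ in the periodic case. From polynomially many digits of these numbers one can construct, in time polynomial in $N$, a standard instance and rationals $\tau,\tau'>0$ such that*

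$$1+\tau'F(\mathbf e/\tau)\asymp1+G(\mathbf e)\qquad(\mathbf e\in\mathcal P_{2k}).$$

**Proof:** Take $\mathbf L=\mathbf I$ and the real image with $\hat b_\theta=(Nm^2\omega_\theta/(K^2\rho))^{1/2}$. By (2.2) and (2.3), $F\asymp(Nm^2/K^2)G$.

The array with transform $\prod_{i=1,2}(1+\cos\theta_i)\cos^{k-1}\theta_i$ has all its entries in the window at least $4^{-k}$. Adding $(4K)^k$ times this array makes $\mathbf a$ nonnegative. On the support of $\omega$ it changes $\hat a$ by at most

$$4(4K)^kK^{-3(k-1)/2}\le\sqrt\rho/2.$$

A change of at most $\sqrt\rho$ alters a denominator by a factor of at most 3, so we may also round $\mathbf a$ and $\rho$. Next round $\mathbf b$ with an error of norm at most 1, which changes $\sqrt F$ by at most 1. Finally normalize the sum of $\mathbf a$ as in Section 2.1. $\square$

In both constructions below, comparisons with multiples of $\eta$ need only be made to within $\eta/100$. The data can therefore be computed in time polynomial in $N$.

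### 5.3 Periodic Boundary Conditions

**Theorem 5.1** *Fix $\varepsilon>0$. Suppose that a randomized quasi-polynomial algorithm approximates (2.1) within a factor $(\log N)^{1-\varepsilon}$ on standard periodic instances with square images. Then every problem in NP has a randomized quasi-polynomial algorithm. This holds for real and for complex corrections.*

**Proof:** Let $n_1=n_2=n=2^{\lceil\log_2m\rceil^p}$, where $p$ is a large constant. Put $\Delta=mK^2/n$ and $\rho=\Delta^2$. With $T_{k/2}$ the Chebyshev polynomial, define

$$\alpha(\theta)=4m^2\,T_{k/2}\!\left(\frac{\cos\theta}{\sin(10\pi m/K)}\right),\qquad\hat a(\theta)=\alpha(\theta_1)+\mathbf i\sin\theta_2\,\alpha(\theta_2).$$

This is the transform of a real array in $\mathcal P_k$, and $|\hat a|\le8m^2K^{k/2}\le K^k$.

For $|s|\le5m$, the argument of $T_{k/2}$ has modulus at most $0.51$. Thus $\alpha=4m^2\cos\vartheta(s)$ with $|\vartheta'|\asymp K/m$. For $|t|\le5m$, the factor $\sin\theta_2$ is $1-o(1)$ and its derivative in $t$ is $o(1)$.

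It follows that each test $(P,Y)$ has a rectangle $X$, contained in an $O(m/K)$-neighborhood of $P$, which $\hat a$ maps onto the square $[-2m^2,2m^2]^2\subset\mathbb C$. The map is monotone in each coordinate, with slopes of modulus $\asymp mK$. The frequency grid has spacing $2K/n$ in $(s,t)$, so its image is a product grid with gaps $\asymp\Delta$. For tame $f$,

$$|f-f(P)|\le Cm^5/K\le\eta/8\quad\text{on }X.\tag{5.4}$$

Let $w$ be the weight of the test. For each grid point $\theta\in X$ with $\mathrm{dist}(-\hat a(\theta),Y)\ge\eta/4$, add $w\Delta^2$ to $\omega_\theta$ and to $\omega_{-\theta}$. Lemma 5.3 applies to these data.

*Case I: a yes instance.* Use the encoding. Since $f(P)\in Y$, (5.4) gives $|\hat a+f|\ge\frac12|\hat a+f(P)|$ at the points selected for the test. The values $\hat a+f(P)$ are $c\Delta$-separated and have modulus between $\eta/4$ and $5m^2$. Summing over dyadic annuli bounds the contribution of the test by $Cw\log m$. The opposite frequencies contribute the same amount. Hence $G\le C\log m$.

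*Case II: a no instance.* If $f$ is not tame, (5.3) gives $G\ge cm^2\ge\log n$. Suppose that $f$ is tame, and consider a failed test.

We have $|f|\le m^2$ on $X$. The real part of $\hat a+f$ therefore has opposite signs on one pair of opposite sides of $X$, and the imaginary part has opposite signs on the other pair. By the Poincaré–Miranda theorem, $\hat a+f$ vanishes at some $P^*\in X$.

At this point $|\hat a|\le m^2$ and $\mathrm{dist}(-\hat a,Y)\ge7\eta/8$. All grid points within $c\eta/\Delta$ steps of $P^*$ thus lie in $X$ and were selected. At a distance of $\nu$ steps we have $|\hat a+f|\le C\nu\Delta$. The test contributes at least

$$cw\sum_{\nu\in\mathbb Z^2,\ |\nu|\le c\eta/\Delta}\frac1{1+|\nu|^2}\ge cw\log n .$$

Lemma 5.2(ii) yields $G\ge c\log n/\log m$.

The ratio between the two cases is at least $c\log n/\log^2m\asymp(\log N)^{1-2/p}$. Take $p>2/\varepsilon$. The reduction runs in time quasi-polynomial in $m$, and the result follows. $\square$

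### 5.4 Reflexive Boundary Conditions

The eigenvalues are now real. A sign change suffices to force a small eigenvalue, and it is far more costly than the isolated complex zero used above.

**Theorem 5.2** *Fix $\varepsilon>0$. Given a standard reflexive instance and a rational $\tau>0$, it is NP-hard to distinguish $F_k^*\le\tau$ from $F_{2k}^*>N^{1-\varepsilon}\tau$. For square images the same holds with $N^{1/2-\varepsilon}$.*

**Proof:** Let $n_1=n=K^p$ for a large constant $p$, and let $n_2$ be either $K^4$ or $n$. A *fence* is a pair $(P,I)$ consisting of a point and a real interval. We use two kinds.

- For each test $(P,Y)$, take as $I$ every component of length at least $\eta$ of the set $\{y:|y|\le2m^2,\ \mathrm{dist}(y,Y)\ge\eta/4\}$.
- For each $P\in m^{-3}\mathbb Z^2\cap[-2m^2,2m^2]^2$, take $I=\pm2^\nu m^2[\frac12,4]$ for $\nu=0,\dots,m$.

There are at most $m^{B+10}\le\sqrt k$ fences. Give each its own horizontal row of the frequency grid, and in that row a segment of $R=n/K^2$ consecutive grid points, all within $3/K$ of $P$. This is possible because adjacent rows are at most $K^{-3}$ apart.

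On the row of a fence, let $-\hat a$ be affine in $\cos\theta_1$ and map the segment onto $I$. Its slope on the segment has modulus $\asymp K|I|$. Lagrange interpolation in $\cos\theta_2$ produces one array $\mathbf a\in\mathcal P_k$ with all these restrictions. The nodes are at least $1/n$ apart, so $|\hat a|\le4^m(2n)^{\sqrt k}\le K^k$.

Give each grid point of the segment the weight $|I|^2/R$, and put $\rho=(\eta/n)^2$. Lemma 5.3 applies to these data.

*Case I: a yes instance.* The encoding meets all tests and satisfies $|f|\le Cm$ and $|\nabla f|\le Cm^4$. On each segment it therefore stays at distance at least $|I|/K$ from $I$. Each fence contributes at most $K^2$, so $G\le K^3$.

*Case II: a no instance.* Let $\mathbf e\in\mathcal P_{2k}$ satisfy $G(\mathbf e)\le n$. By (5.3), $|f|\le2^m$. We claim that for some fence,

$$f\in I\quad\text{and}\quad|\partial_sf|\le K|I|\qquad\text{on the whole segment}.\tag{5.5}$$

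If $f$ is tame, it fails a test $(P,Y)$ by Lemma 5.2(iii). The $3\eta/4$-neighborhood of $f(P)$ lies in the interval of a fence of the first kind. The gradient bound gives (5.5).

If $f$ is not tame, let $d(P)$ be the distance from $P$ to $[-m^2,m^2]^2$ in the maximum norm. Choose $P^*$ to maximize $|f(P)|2^{-d(P)}$. Then $|f(P^*)|>m^2$ and $d(P^*)\le m$. On the unit square centered at $P^*$ we have $|f|\le2|f(P^*)|$, so Lemma 5.1 gives $|\nabla f|\le Cm^2|f(P^*)|$.

On the segments attached to the nearest point of $m^{-3}\mathbb Z^2$, we thus have $f=f(P^*)(1+O(1/m))$. Choose the sign of $f(P^*)$ and the index $\nu$ with $2^\nu m^2\le|f(P^*)|<2^{\nu+1}m^2$. This fence of the second kind satisfies (5.5), proving the claim.

By (5.5) and the intermediate value theorem, $\hat a+f$ vanishes somewhere on the segment. A grid point of the segment lies within $K/n$ of this zero, and there $|\hat a+f|\le C|I|/R$. Since $\rho\le(|I|/R)^2$, this point contributes at least $cR$. Hence $G\ge cn/K^2$ throughout $\mathcal P_{2k}$.

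The ratio between the cases is at least $cn/K^5$. For large $p$ this exceeds $N^{1-\varepsilon}$ when $n_2=K^4$, and $N^{1/2-\varepsilon}$ when $n_2=n$. $\square$

## 6 The RSTLS Problem with Zero Boundary Conditions

Under zero boundary conditions a one-pixel shift leaves one row of the image empty. Only the correction $\mathbf E$ can explain the data in that row. We use this row to impose polynomial equations on the PSF.

**Theorem 6.1** *Fix an integer $c\ge1$. Given a standard instance with zero boundary conditions and a rational $\tau>0$, it is NP-hard to distinguish $F_k^*\le\tau$ from $F_{3k/2}^*>2^{N^c}\tau$. This holds for square images, even $k$, and a nominal PSF that is a shift by one pixel.*

**Proof:** We reduce from the NP-complete PARTITION problem [9]: given positive integers $d_1,\dots,d_m$, decide whether $\sum_i\pm d_i=0$ for some signs. Put

$$r=2m^3+m,\qquad k=4r,\qquad k'=6r,\qquad j_i=2r+2mi^2+i,\qquad n_1=n_2=n=5k'(k'+3).$$

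Then $2j_i\le k'$. Moreover, $j_a+j_b=2j_i$ forces $a=b=i$. Indeed, reduction modulo $2m$ gives $a+b=2i$, and then $a^2+b^2=2i^2$.

*Step 1: a system of equations.* Let $\mathbf e\in\mathcal P_{k'}$ and $\mathbf E=\mathbf S(\mathbf e)$. Regard rows of arrays as Laurent polynomials in $z$, and let $g_j$ be row $j-k'$ of $\mathbf e$. Consider the $k'+2$ equations

$$g_j=0\ \ (0\le j\le k',\ j\notin\{j_i\}),\qquad\sum_id_ig_{j_i}=0,\qquad\sum_{j+j'=2j_i}g_jg_{j'}=1\ \ (1\le i\le m).\tag{6.1}$$

Number the image rows $x_0,\dots,x_{n-1}$. Let $\mathbf Z$ be the shift $(\mathbf Z\mathbf x)_j=x_{j-1}$, and let $\boldsymbol\Pi=\mathbf I-\mathbf Z\mathbf Z^T$ be the projection onto row 0. For an image supported at least $2k'$ columns away from both sides,

$$\boldsymbol\Pi\mathbf E\mathbf x=\sum_{j\le k'}g_jx_{k'-j},\qquad\boldsymbol\Pi\mathbf E\mathbf Z^T\mathbf E\mathbf x=\sum_{j\le k'}\sum_{j'}g_jg_{j'}x_{2k'+1-j-j'}.$$

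Assign the columns $5k',10k',\dots$ to the equations, and define three images $\mathbf x^1,\mathbf x^2,\mathbf c$ that vanish except as follows.

- In the column of a linear equation, $\mathbf x^1$ has the coefficient of $g_j$ in row $k'-j$.
- In the column of the $i$-th quadratic equation, $\mathbf x^2$ has $-1$ in row $2k'+1-2j_i$, and $\mathbf c$ has 1 in row 0.

Then $\boldsymbol\Pi\mathbf E\mathbf x^2=\mathbf 0$, and the row

$$\Psi(\mathbf E)=\boldsymbol\Pi\mathbf E\mathbf x^1-\boldsymbol\Pi\mathbf E\mathbf Z^T\mathbf E\mathbf x^2-\mathbf c$$

lists the residuals of (6.1) on disjoint sets of columns. Put $D=n^2(1+\sum_id_i)$, so that $\|\mathbf x^1\|,\|\mathbf x^2\|\le D$.

If a partition exists, take its signs as the $g_{j_i}$ and let all other rows vanish. This gives $\mathbf e\in\mathcal P_k$ with $\Psi(\mathbf E)=\mathbf 0$ and $\|\mathbf E\|\le D$.

If no partition exists, then every $\mathbf e\in\mathcal P_{k'}$ satisfies

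$$D(1+\|\mathbf E\|)\,\|\Psi(\mathbf E)\|\ge1.\tag{6.2}$$

To see this, evaluate (6.1) at $z=1$. Each residual is at most $\sqrt n\|\Psi\|$, and $|g_j(1)|\le\sqrt n\|\mathbf E\|$. In the $i$-th quadratic equation, every product other than $g_{j_i}^2$ has a factor that (6.1) requires to vanish. Hence

$$|g_{j_i}(1)^2-1|\le\xi:=n^2(1+\|\mathbf E\|)\|\Psi\|,$$

so $g_{j_i}(1)$ is within $\xi$ of a sign. The remaining linear equation gives $1\le|\sum_i\pm d_i|\le\xi(1+\sum_id_i)$, which is (6.2).

*Step 2: the instance.* Set $M=7D^42^{N^c}$, $\Lambda=11M^6$, and

$$\mathbf x^0=\mathbf x^2+\mathbf x^1/\Lambda,\qquad\mathbf A=\Lambda\mathbf Z,\qquad\mathbf b=\Lambda^3\mathbf Z\mathbf x^0+\Lambda\mathbf c,\qquad\mathbf L=\mathbf I,\qquad\rho=\Lambda^{-4}.$$

These data have polynomial length. With $\mathbf x=\Lambda^2\mathbf y$ the objective becomes

$$\|\mathbf E\|^2+\Lambda^4\|\mathbf w\|^2+\|\mathbf y\|^2,\qquad\mathbf w=\Lambda\mathbf Z(\mathbf y-\mathbf x^0)+\mathbf E\mathbf y-\mathbf c/\Lambda .$$

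Put $\mathbf v=\mathbf Z^T(\mathbf E\mathbf y-\mathbf w)$. Applying $\mathbf Z^T$ to the definition of $\mathbf w$ shows that $\mathbf y=\mathbf x^0-\mathbf v/\Lambda$, except possibly in the last row. Both $\boldsymbol\Pi\mathbf E$ and $\boldsymbol\Pi\mathbf E\mathbf Z^T\mathbf E$ annihilate that row. Substituting twice into $\boldsymbol\Pi\mathbf w=\boldsymbol\Pi\mathbf E\mathbf y-\mathbf c/\Lambda$ gives

$$\Psi(\mathbf E)=\Lambda\boldsymbol\Pi\mathbf w-\boldsymbol\Pi\mathbf E\mathbf Z^T\mathbf w+\Lambda^{-1}\boldsymbol\Pi\mathbf E\mathbf Z^T\mathbf E(\mathbf x^1-\mathbf v).\tag{6.3}$$

*Step 3: the gap.* Suppose that a partition exists, and take $\mathbf E$ as in Step 1. The equation $\mathbf y=\mathbf x^0-\Lambda^{-1}\mathbf Z^T\mathbf E\mathbf y$ has a solution with $\|\mathbf y\|\le4D$, by the Neumann series. For this solution $\mathbf w=\boldsymbol\Pi\mathbf w$, so $\mathbf Z^T\mathbf w=\mathbf 0$ and $\|\mathbf v\|\le4D^2$. Identity (6.3) gives $\Lambda^2\|\mathbf w\|\le5D^4$. Thus $F_k^*\le42D^8$.

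Suppose that no partition exists and that some $\mathbf e\in\mathcal P_{k'}$ has objective at most $M^2$. Then $\|\mathbf E\|,\|\mathbf y\|\le M$, $\|\mathbf w\|\le M/\Lambda^2$ and $\|\mathbf x^1-\mathbf v\|\le3M^2$. By (6.3),

$$\|\Psi(\mathbf E)\|\le5M^4/\Lambda<1/(2M^2),$$

which contradicts (6.2). Hence $F_{k'}^*\ge M^2>2^{N^c}\cdot42D^8$. Normalizing as in Section 2.1 gives $\mathbf A=\mathbf Z$ and establishes the result. $\square$

**Remark 6.1** *The proof uses the support constraint, through $\boldsymbol\Pi\mathbf E\mathbf x^2=\mathbf 0$. It does not decide the complexity of the problem in which $\mathbf E$ ranges over all block Toeplitz matrices with Toeplitz blocks.*
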